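\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\theoremstyle{remark}\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathrm{Leb}}
\title{\textbf{The Price of Latent Dimension Mismatch\\ in Smooth Generative Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model maps a $d$-dimensional Gaussian vector to data on an $r$-dimensional manifold, and $d$ is usually chosen without knowing $r$. We determine what each choice of $d$ costs. Suppose that the data have a positive $C^\alpha$ density on a closed connected smooth manifold of dimension $r\ge2$, and consider bounded generators of class $C^\beta$, $\beta>1$. For every $d\ge1$ we give an explicit exponent $\kappa(d)$ such that a generator of $C^\beta$ norm at most $\eps^{-\kappa(d)-o(1)}$ attains Wasserstein error $\eps$. For a dense set of such densities, no smaller exponent is possible. The formula has three regimes when $d<r$. In one of them, the optimal exponent is attained by drawing the fine structure of the density from the tails of the Gaussian. Whenever $d\ne r$ and $\kappa(d)>0$, the exponent exceeds the one predicted by metric entropy. As an application, we find the dimension that the latent Wasserstein GAN selects on these densities, when it uses H\"older-ball generators, unrestricted continuous encoders and Lipschitz critics, and tuning parameters that are small powers of the sample size.
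\end{abstract}

\noindent\textit{Keywords}: approximation error, generative adversarial networks, intrinsic dimension, latent variable models, Wasserstein distance

\section{Introduction}

Latent variable models represent a distribution $P_X$ on $\R^p$ as the law of $G(Z)$, where $Z\sim N(0,I_d)$ and $G$ is a generator. In the Wasserstein GAN \citep{wgan}, the fit is measured by the 1-Wasserstein distance $W_1$. When $P_X$ lives on an $r$-dimensional manifold, one expects a choice $d\neq r$ to have consequences. \citet{qgw} call this latent dimension mismatch. Their latent Wasserstein GAN (LWGAN) estimates $r$ by computing the best fit at each latent dimension and adding a penalty. The method relies on the fit being poor for $d<r$ and good for $d\ge r$. This article determines how the best fit depends on $d$.

\paragraph{Approximation with few latent variables.}
Without a constraint on $G$, one latent variable gives arbitrary accuracy by means of space-filling curves. The network size needed has been studied by \citet{bt}, \citet{ylw} and \citet{wnwl}. Closer to our setting, \citet{egns} approximate measures on manifolds by Lipschitz curves under kernel discrepancies. \citet{khk} study Wasserstein fitting by lower-dimensional maps with a bounded Sobolev norm.

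\paragraph{Smooth generators.}
Statistical guarantees for GANs commonly place $G$ in a H\"older ball and assume that the ball contains an exact generator \citep{sbd,chae,sal}. The consistency theorem of \citet{qgw} makes a similar assumption about its network class. For $d=r$, the regularity theory of transport maps produces $C^{\alpha+1}$ generators for $C^\alpha$ densities \citep{dm}. It does not say what happens in other latent dimensions.

\medskip
Two classical arguments bound the cost of a mismatch from below. One compares the volume of a $d$-dimensional surface with that of the manifold. The other compares the metric entropies of generators and densities. We show that these two arguments together miss the answer in general, and we find the sharp exponent for all $d\ge1$, $r\ge2$, $\alpha>0$ and $\beta>1$. The setting is that of positive densities on closed connected manifolds, bounded generators and Gaussian latent variables. To our knowledge, the exponent was not previously known beyond the cases in which one of the classical arguments is sharp.

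Section~\ref{sec:setting} defines the price of a latent dimension. Section~\ref{sec:formula} gives the exponent and describes the generators behind it. Section~\ref{sec:theory} states the matching bounds and their consequence for LWGAN, and Section~\ref{sec:end} concludes. All proofs are in the appendix.

\section{Measuring Latent Dimension Mismatch}\label{sec:setting}

For $\beta>0$ and $m=\lceil\beta\rceil-1$, let $\|G\|_\beta$ be the maximum of the sup norms of the partial derivatives of order at most $m$ and the $(\beta-m)$-H\"older constants of those of order $m$. The class $C^\beta$ consists of the maps for which this is finite. We write $\gamma_d=N(0,I_d)$, and $G_\#\gamma_d$ for the law of $G(Z)$. Throughout, $\alpha>0$ and $\beta>1$ are fixed.

\begin{assumption}\label{as}
$\X$ is a compact connected $C^\infty$ submanifold of $\R^p$ without boundary, of dimension $r\ge2$, contained in the unit ball. The distribution $P_X$ has a strictly positive density $\rho\in C^\alpha(\X)$.
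\end{assumption}

\begin{defn}
Let $\mathcal G_d(L)=\{G:\R^d\to\R^p:\ \sup|G|\le1,\ \|G\|_\beta\le L\}$. The \emph{price} of accuracy $\eps$ at latent dimension $d$ is
\[
\mathcal L_d(\eps)=\inf\{L\ge1:\ W_1(P_X,G_\#\gamma_d)\le\eps\text{ for some }G\in\mathcal G_d(L)\}.
\]
\end{defn}

Generators need not be injective or take values in $\X$. Inverting $\mathcal L_d$ gives the approximation error of the class $\mathcal G_d(L)$.

\section{The Exponent and the Optimal Generators}\label{sec:formula}

For $d<r$, write $c=r-d$ and set
\[
\kappa_1=\frac{\beta c}{d},\qquad
\kappa_2=\frac{\beta c}{d}+\frac{\beta}{\alpha+1}-1,\qquad
\kappa_3=\frac1{\alpha+1}\Big(\frac{\beta r}{d}-1-\frac{\alpha}{c+1}\Big).
\]
Define
\begin{equation}\label{eq:kappa}
\kappa(d)=
\begin{cases}
\max\{\kappa_1,\min(\kappa_2,\kappa_3)\},& d<r,\\[6pt]
\dfrac1{\beta-1}\Big(\dfrac{\beta}{\alpha+1}-1\Big)_+\Big(\dfrac{\beta r}{d}-1\Big)_+,& d\ge r.
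\end{cases}
\end{equation}
The two expressions agree at $d=r$, and $\kappa$ decreases strictly until it reaches zero. Table~\ref{tab} gives an example in which every regime occurs.

\begin{table}[h]
\centering
\caption{The exponent for $r=6$, $\alpha=1/2$, $\beta=2$. It equals $\kappa_1$ for $d\le3$, $\kappa_3$ for $d=4$, and $\kappa_2$ for $d=5$.}\label{tab}
\medskip
\begin{tabular}{ccccccccccccc}
\toprule
$d$&1&2&3&4&5&6&7&8&9&10&11&12\\
\midrule
$\kappa(d)$&10&4&2&$\frac{11}{9}$&$\frac{11}{15}$&$\frac13$&$\frac5{21}$&$\frac16$&$\frac19$&$\frac1{15}$&$\frac1{33}$&0\\
\bottomrule
\end{tabular}
\end{table}

The rest of this section is an informal guide to the constructions. Accuracy $\eps$ requires reproducing the density down to the scale $\delta=\eps^{1/(\alpha+1)}$.

\subsection{Too few latent variables}

A $d$-dimensional surface needs about $\eps^{-c}$ sheets to pass within $\eps$ of most of $\X$. The generator must therefore move at speed $\eps^{-c/d}$, which gives $\kappa_1$. Deforming every sheet by a transport map, smoothed at scale $\delta$, gives $\kappa_2$.

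When $d<\beta(c+1)$ we have $\kappa_3<\kappa_2$, and it is cheaper to deform only a small part of the mass. To produce the oscillations of $\rho$ at scale $\sigma$, we gather a mass $\sigma^{\alpha c/(c+1)}$ into thin tubes and move the other sheets aside to make room. The oscillations are then created by sliding mass along the tubes. This mass is taken from the Gaussian tails. There it occupies a large latent volume, so the generator can move slowly.

\subsection{Surplus latent variables}

When $d>r$, latent cubes of side $b^{r/d}$ are as numerous as cubes of side $b$ in $\X$. We match the two families by a nested construction in the spirit of \citet{kaufman}, arranged so that the generated distribution does not change. The generator is then strongly contracting on each latent cube. Fine features of $\rho$ correspond to coarser, and hence cheaper, features in the latent space.

\section{Theoretical Results}\label{sec:theory}

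\subsection{The sharp price}

\begin{thm}\label{thm:upper}
Under Assumption~\ref{as}, for every $d\ge1$,
\[
\mathcal L_d(\eps)\le\eps^{-\kappa(d)-o(1)}\qquad(\eps\to0).
\]
The generators can be chosen to take values in $\X$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $\X$ and $\rho$ satisfy Assumption~\ref{as}. Every $C^\alpha$ neighborhood of $\rho$ contains a positive probability density for which
\begin{equation}\label{eq:sharp}
\lim_{\eps\to0}\frac{\log\mathcal L_d(\eps)}{\log(1/\eps)}=\kappa(d)\qquad\text{for all }d\ge1.
\end{equation}
\end{thm}

The proof shows that (\ref{eq:sharp}) holds almost surely for a small random perturbation of $\rho$. It cannot hold for every density in general, since $C^\alpha$ contains smoother densities.

\begin{rem}
The sup-norm entropy of $\mathcal G_d(L)$ on a cube is of order $(L/\eps)^{d/\beta}$, and the $W_1$ entropy of a $C^\alpha$ ball of densities is of order $\eps^{-r/(\alpha+1)}$. Comparing them gives the exponent $\beta r/\{d(\alpha+1)\}-1$. This is strictly smaller than $\kappa(d)$ whenever $d\ne r$ and $\kappa(d)>0$. The proof of Theorem~\ref{thm:lower} must therefore show that most degrees of freedom of a mismatched generator cannot be used. For $d<r$, closeness to a bounded density forces most of the mass onto long sheets, along which oscillations cancel. For $d>r$, integration by parts makes most perturbations redundant. We count the remaining ones by the dimension argument that \citet{bernstein} introduced for modules of differential operators.
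\end{rem}

\subsection{Intrinsic dimension selection}

Let $X_1,\dots,X_n\sim P_X$ and $Z_1,\dots,Z_n\sim\gamma_{\bar d}$ be independent, where $\bar d\ge r$. Let $A_d$ set all but the first $d$ coordinates to zero. The estimator $\hat r$ of \citet{qgw} minimizes, over $1\le d\le\bar d$, the rank score
\[
\inf_{G}\inf_Q\sup_f\ \frac1n\sum_{i=1}^n\Big\{|X_i-G(Q(X_i))|+f(G(Q(X_i)))-f(G(A_dZ_i))\Big\}+\lambda_nd .
\]
We consider its nonparametric version, in which $G$ ranges over $\mathcal G_{\bar d}(L_n)$, $Q$ over all continuous encoders, and $f$ over all 1-Lipschitz critics.

\begin{cor}\label{cor}
Suppose that $P_X$ satisfies Assumption~\ref{as} and (\ref{eq:sharp}). Let $L_n=n^a$ and $\lambda_n=n^{-b}$, where $a,b>0$, $a/\beta+b<1/\bar d$, and $a/b$ is not a value of $\kappa$. Put $d_*=\min\{d:\kappa(d)<a/b\}$. Then
\[
\mathbb P\big(\hat r=\min(d_*,\bar d)\big)\to1 .
\]
In particular, if $\bar d>r$, then $\hat r$ is consistent exactly when $\kappa(r)<a/b<\kappa(r-1)$.
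\end{cor}

\begin{rem}
The lower end $\kappa(r)$ of this window tends to $\beta-1$ as $\alpha\to0$. The upper end equals $\beta/(r-1)$ for $\alpha\ge\beta-1$. If $(\beta-1)(r-1)>\beta$, for instance if $\beta\ge2$ and $r\ge4$, the windows for rough and for smooth densities are disjoint. This does not conflict with the theorem of \citet{qgw}, which assumes an exact generator in a fixed class.
\end{rem}

\section{Conclusion}\label{sec:end}

For positive H\"older densities on closed connected manifolds of dimension at least two, formula (\ref{eq:kappa}) gives the worst-case price of every latent dimension, up to a factor $\eps^{o(1)}$. The exponent first vanishes at $d=r$ if $\beta\le\alpha+1$, and otherwise at $d=\lceil\beta r\rceil$. The dimension chosen by a rank penalty thus reflects the roughness of the density as well as the geometry of its support.

The results concern H\"older balls and exact optimization, and say nothing about a particular network architecture or training algorithm. We have not determined the subpolynomial factors. The construction for $\kappa_3$ uses the Gaussian tails, and we do not claim the same exponent for a uniform latent variable.

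\begin{thebibliography}{99}
\bibitem[Arjovsky et~al.(2017)]{wgan} Arjovsky, M., Chintala, S., and Bottou, L. (2017). Wasserstein generative adversarial networks. In \emph{International Conference on Machine Learning}.
\bibitem[Bailey and Telgarsky(2018)]{bt} Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. In \emph{Advances in Neural Information Processing Systems}.
\bibitem[Bernstein(1972)]{bernstein} Bernstein, I.~N. (1972). The analytic continuation of generalized functions with respect to a parameter. \emph{Functional Analysis and Its Applications}, 6:273--285.
\bibitem[Chae(2022)]{chae} Chae, M. (2022). Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890.
\bibitem[Dacorogna and Moser(1990)]{dm} Dacorogna, B. and Moser, J. (1990). On a partial differential equation involving the Jacobian determinant. \emph{Annales de l'Institut Henri Poincar\'e C}, 7:1--26.
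\bibitem[Ehler et~al.(2021)]{egns} Ehler, M., Gr\"af, M., Neumayer, S., and Steidl, G. (2021). Curve based approximation of measures on manifolds by discrepancy minimization. \emph{Foundations of Computational Mathematics}, 21:1595--1642.
\bibitem[Fournier and Guillin(2015)]{fg} Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probability Theory and Related Fields}, 162:707--738.
\bibitem[H\"ormander(1976)]{hormander} H\"ormander, L. (1976). The boundary problems of physical geodesy. \emph{Archive for Rational Mechanics and Analysis}, 62:1--52.
\bibitem[Kaufman(1979)]{kaufman} Kaufman, R. (1979). A singular map of a cube onto a square. \emph{Journal of Differential Geometry}, 14:593--594.
\bibitem[Kobayashi et~al.(2024)]{khk} Kobayashi, F., Hayase, J., and Kim, Y.-H. (2024). Monge--Kantorovich fitting with Sobolev budgets. arXiv preprint.
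\bibitem[Ledoux and Talagrand(1991)]{lt} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Moser(1965)]{moser} Moser, J. (1965). On the volume elements on a manifold. \emph{Transactions of the American Mathematical Society}, 120:286--294.
\bibitem[Palais(1960)]{palais} Palais, R.~S. (1960). Extending diffeomorphisms. \emph{Proceedings of the American Mathematical Society}, 11:274--277.
\bibitem[Qiu et~al.(2024)]{qgw} Qiu, Y., Gao, Q., and Wang, X. (2024). Adaptive learning of the latent space of Wasserstein generative adversarial networks. arXiv:2409.18374.
\bibitem[Schreuder et~al.(2021)]{sbd} Schreuder, N., Brunel, V.-E., and Dalalyan, A.~S. (2021). Statistical guarantees for generative models without domination. In \emph{Algorithmic Learning Theory}.
\bibitem[St\'ephanovitch et~al.(2024)]{sal} St\'ephanovitch, A., Aamari, E., and Levrard, C. (2024). Wasserstein generative adversarial networks are minimax optimal distribution estimators. \emph{Annals of Statistics}, 52.
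\bibitem[Wang et~al.(2025)]{wnwl} Wang, K., Niu, H., Wang, Y., and Li, D. (2025). Deep generative models: complexity, dimensionality, and approximation. \emph{Journal of Machine Learning Research}, 26.
\bibitem[Weed and Bach(2019)]{wb} Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25:2620--2648.
\bibitem[Yang et~al.(2022)]{ylw} Yang, Y., Li, Z., and Wang, Y. (2022). On the capacity of deep generative networks for approximating distributions. \emph{Neural Networks}, 145:144--154.
\bibitem[Yomdin and Comte(2004)]{yc} Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.
\end{thebibliography}

\appendix
\section{Proof of Theorems}

\subsection{Conventions and standard facts}

Constants may depend on $\X,\rho,\alpha,\beta,d$ and on a small auxiliary parameter $\eta$, but not on $\eps$, which is always sufficiently small. We write $A\lesssim B$ for $A\le CB$, and $A\preceq B$ for $A\le C(\log\frac1\eps)^CB$. We write $A\ll B$ if $A\le\eps^{\theta}B$ for some fixed $\theta>0$. The symbol $O(\eps^\infty)$ means $O(\eps^k)$ for every $k$. Put $I=[0,1]$ and $J=[1/3,2/3]$. We use the following facts.

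\begin{itemize}
\item[(F1)] \citep[Appendix A]{hormander} If $g$ is bounded by a constant, then $\mathrm{Lip}(g)\lesssim\|g\|_\beta^{1/\beta}$, and $\|H\circ g\|_\beta\lesssim1+\|g\|_\beta$ for a fixed smooth $H$. If $K\ge1$ and $|D^kF|\lesssim K^k$ for all $k\ge1$, then $\|g\circ F\|_\beta\lesssim K^\beta\|g\|_\beta$. A diffeomorphism $\Psi$ of a cube with bounded $D\Psi$ and $D\Psi^{-1}$ satisfies $\|\Psi^{-1}\|_\beta\lesssim\|\Psi\|_\beta$.
\item[(F2)] \citep{moser} If two smooth positive densities on a connected manifold without boundary differ by a compactly supported function of integral zero, then a compactly supported diffeomorphism pushes one to the other.
\item[(F3)] (Disc theorem, \citealp{palais}) In an open cube of dimension at least two, finitely many orientation-preserving smooth embeddings of disjoint closed cubes, with disjoint images, extend to a compactly supported diffeomorphism. If the embeddings preserve volume near the cubes, the extension can be made volume-preserving, by (F2) on their complement.
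\item[(F4)] \citep[Chapter 5]{yc} A semialgebraic set of dimension at most $d$ and bounded complexity, lying in a ball of radius $\delta$, is covered by $C(\delta/t)^d$ balls of radius $t$ for every $0<t\le\delta$.
\item[(F5)] (Sudakov's inequality, \citealp[Theorem 3.18]{lt}) The logarithm of the Euclidean $t$-covering number of $\mathcal K\subset\R^N$ is at most $Ct^{-2}(\mathbb E\sup_{v\in\mathcal K}\langle\zeta,v\rangle)^2$, where $\zeta\sim\gamma_N$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:upper}}

We begin with three ways to add a prescribed term to the uniform density on a cube. For $d\ge k$, let $\pi:I^d\to I^k$ be the projection on the first $k$ coordinates.

\begin{lem}\label{lem:local}
(a) Let $d\ge k$, and let $V$ be smooth and supported in $[1/6,5/6]^k$, with $\|V\|_{C^1}\le1/C$. There is a smooth $g:I^d\to I^k$ such that $g_\#\Leb$ has density $1+\partial_1V$, $\mathrm{Lip}(g)\lesssim1$, and $\|g\|_\beta\lesssim1+\|V\|_\beta$.

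Next fix $\eta>0$. Let $0<\sigma\le b\le1$, $\Lambda\ge1$ and $0<A\le b^\eta/C$. Let $U$ be smooth and supported in $J^k$, with
\[
\|U\|_\infty\le A\sigma,\qquad\|DU\|_\infty\le A,\qquad\|U\|_\beta\le\Lambda A\sigma^{1-\beta},
\]
and put $\Gamma=\Lambda A(b/\sigma)^{\beta-1}$.

(b) If $d>k$, there is a smooth $g:I^d\to I^k$ such that $g_\#\Leb$ has density $1+\partial_1U$ and $\|g\|_\beta\lesssim b^{-\eta}(1+b^{1-\beta k/d})(1+\Gamma)$.

(c) There are $q\lesssim b^{-k-\eta}$ diffeomorphisms $g_i$ of $I^k$ such that $q^{-1}\sum_i(g_i)_\#\Leb$ has density $1+\partial_1U$ and $\|g_i\|_\beta\lesssim b^{-\eta}(1+b\Gamma)$. The number $q$ does not depend on $U$.

In each case the maps equal $\pi$, or the identity, outside a fixed closed cube in the interior of their domain.
\end{lem}

\begin{proof}
(a) Fix $\zeta\in C_c^\infty((0,1)^{d-k})$ of integral one, with $\zeta=1$ if $d=k$. The map $\Psi(x,v)=(x+V(x)\zeta(v)e_1,v)$ is a diffeomorphism with Jacobian $1+\zeta\,\partial_1V$. Take $g=\pi\circ\Psi^{-1}$ and use (F1).

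For (b) and (c), divide $J^k$ into $n^k$ equal tiles, where $n$ is a large constant. Let $J_\nu$ be the tile $\nu$ dilated by three about its center, so that $J_\nu$ has side $1/n$. We first construct one block for each part.

\emph{Block for (b).} Choose $4^k$ disjoint closed cubes in $(0,1)^{d-k}$ of a common volume $\theta\le4^{-d}$. Assign one of them, $F_\nu$, to each tile according to $\nu\bmod4$. The boxes $J_\nu\times F_\nu$ are disjoint. Put $a^d=\theta n^{-k}$ and choose $n^k$ disjoint closed cubes $Q_\nu\subset(0,1)^d$ of side $a$. By (F3), the diagonal affine maps $Q_\nu\to J_\nu\times F_\nu$ extend to a compactly supported volume-preserving diffeomorphism $\Psi$. The block is $\pi\circ\Psi$. It pushes $\Leb$ to $\Leb$.

\emph{Block for (c).} Let $0\le\phi_\nu\le1$ be smooth, equal to one near $J_\nu$, and supported inside the fourfold dilate of the tile. Fix a smooth probability density $\zeta$ supported in $(0,1/6)^k$. For a small $a$ independent of $n$, the densities
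\[
p_\nu=1+\big((an)^k-1\big)\Big(\phi_\nu-\zeta\int\phi_\nu\Big)
\]
are at least $1/2$, and their average $\bar p$ is at most $1+(4a)^k\le3/2$. Add $n^k$ copies of $2-\bar p$ to this list. By (F2), each of the $2n^k$ densities is the image of $\Leb$ under a compactly supported diffeomorphism. These diffeomorphisms form the block, and their average pushforward is $\Leb$.

Since $p_\nu=(an)^k$ near $J_\nu$, we may assume that the $\nu$th diffeomorphism is a homothety from a cube $Q_\nu$ of side $a$ onto $J_\nu$. This is automatic for $k=1$. For $k\ge2$, precompose with a volume-preserving map given by (F3). Put $\theta=a^k/2$.

\emph{Iteration.} Call the cubes $Q_\nu$ cells. On a cell, the block is a rescaled copy of $\pi$ or of the identity, and it contributes the constant density $\theta$ on $J_\nu$. Replace the map on each cell by a rescaled copy of the block, and repeat. In (c), each step replaces every map in the list by $2n^k$ maps, and a map without a cell is repeated unchanged. The pushforward remains $\Leb$.

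Stop after $l$ steps, where $b\le n^{-l}<nb$. The cells now have side $a^l$. Their images $y_\nu+n^{-l}I^k$ have middle thirds that tile $J^k$, and each cell contributes density $\theta^l$ on its image. Since $\theta$ does not depend on $n$, choosing $n$ large makes $\theta^{-l}$ and $2^l$ smaller than any prescribed positive power of $1/b$. In particular, $q=(2n^k)^l\le b^{-k-\eta}$.

Take a partition of unity $\chi_\nu$ on $J^k$ at scale $n^{-l}$, subordinate to the doubled tiles. On each cell, apply (a) to
\[
V_\nu(x)=\theta^{-l}n^{l}(\chi_\nu U)(y_\nu+n^{-l}x).
\]
We have $\|V_\nu\|_{C^1}\lesssim\theta^{-l}A$, which is small, and $\|V_\nu\|_\beta\lesssim\theta^{-l}\Gamma$. The density changes by $\sum_\nu\partial_1(\chi_\nu U)=\partial_1U$.

The modifications of a map at depth $i<l$ have disjoint supports and norm $O(n^{-i}a^{-i\beta})$. Those at depth $l$ have norm $O(n^{-l}a^{-l\beta}(1+\theta^{-l}\Gamma))$. Substituting $a=\theta^{1/d}n^{-k/d}$ in (b) and $a=(2\theta)^{1/k}$ in (c), and summing over $i$, gives the bounds.
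\end{proof}

Let $\Phi$ be the standard normal distribution function. Fix an increasing diffeomorphism $\Theta_0:\R\to(0,1)$ that equals $\Phi$ where $\Phi\in[1/4,3/4]$ and equals $\frac12+\frac1\pi\arctan z$ for large $|z|$. The density $\omega_*$ of $(\Theta_0)_\#\gamma_1$ is smooth on $\R$, positive on $(0,1)$, and equal to one on $[1/4,3/4]$. On the cylinder $\mathcal C=\T^{r-1}\times\R$, let $\mu_*=\Leb\otimes\omega_*$.

A \emph{main port} is a closed axis-parallel cube in $(0,1)^{r-1}\times(1/4,3/4)$. A \emph{tail port} is such a cube in $(0,1)^{r-1}\times(1,\infty)$. We identify a port with $I^r$ by scaling, and reflect the last coordinate if orientation requires it.

\begin{lem}\label{lem:base}
Let $\varphi_i:I^r\to\X$ be finitely many smooth embeddings, with repetitions allowed, and let $\underline\rho>0$. Let $B_i$ be disjoint ports that are sufficiently small in terms of these data. For every smooth probability density $\rho_0\ge\underline\rho$, there is a local diffeomorphism $H:\mathcal C\to\X$ with $H=\varphi_i$ on $B_i$ and $H_\#\mu_*=\rho_0$.
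\end{lem}

\begin{proof}
Add auxiliary main ports, with embeddings whose open images cover $\X$. Enlarge the images of all the embeddings to smooth discs, and join consecutive discs by thin immersed tubes. The abstract union is a boundary connected sum of discs, hence a disc. This gives a local diffeomorphism $\R^r\to\X$ under which the embeddings have disjoint lifts. The cylinder embeds as an open subset of $\R^r$, and (F3) moves the ports onto these lifts. We obtain a local diffeomorphism $H_0:\mathcal C\to\X$ with the required values on all ports.

The open set $O=(\T^{r-1}\times(0,1))\setminus\bigcup_iB_i$ is connected and contains the auxiliary ports. A thin neighborhood of $B_i$ contributes a density $O(\mathrm{vol}\,B_i)$ to $(H_0)_\#\mu_*$, and $\omega_*$ vanishes at $0$ and $1$. We can therefore choose a smooth $\chi>0$, equal to one outside a compact subset of $O$, such that $(H_0)_\#(\chi\mu_*)$ has density below $\underline\rho$.

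Lift the smooth positive remainder $\rho_0-(H_0)_\#(\chi\mu_*)$ to the auxiliary ports by a partition of unity, and add the lift to $\chi\mu_*$. The resulting measure $\mu'$ satisfies $(H_0)_\#\mu'=\rho_0$. By (F2), a diffeomorphism supported in $O$ pushes $\mu_*$ to $\mu'$. Precompose $H_0$ with it.
\end{proof}

The next lemma winds $\R^d$ evenly around the cylinder.

\begin{lem}\label{lem:wind}
Let $d<r$ and $K=\eps^{-c/d-\eta}$. There are linear maps $S_\eps:\R^d\to\R^{r-1}$, converging to the standard inclusion, such that $F(u)=(KS_\eps u\bmod1,\,u_1)$ has the following property. Let $\omega$ be a probability density in a bounded subset of $C_c^\infty(\R^d)$, with first marginal $\omega_1$. Then $F_\#\omega$ and $\Leb\otimes\omega_1$ have a coupling under which the distance is at most $\eps$, except with probability $O(\eps^\infty)$.
\end{lem}

\begin{proof}
The Fourier transform of $F_\#\omega$ at $(k,\tau)\in\mathbb Z^{r-1}\times\R$ is $\hat\omega(2\pi KS_\eps^Tk+\tau e_1)$. It agrees with that of $\Leb\otimes\omega_1$ when $k=0$. Put $\eta'=\eta d/(2r)$ and $T=\eps^{-1-\eta'}$. Draw $S_\eps$ uniformly from the ball of radius $1/\log(1/\eps)$ about the inclusion. The density of $S_\eps^Tk$ is $\preceq|k|^{-d}$. Hence the probability that
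\[
|2\pi KS_\eps^Tk+\tau e_1|<\eps^{-\eta'}\quad\text{for some }0<|k|\le T,\ |\tau|\le T
\]
is $\preceq K^{-d}T\eps^{-\eta'd}\sum_{0<|k|\le T}|k|^{-d}\preceq K^{-d}T^c\eps^{-\eta'd}=\eps^{\eta d/2}$. Fix $S_\eps$ outside this event.

Convolve both measures with a smooth probability kernel of radius $\eps/2$. By the rapid decay of $\hat\omega$ and of the transform of the kernel, the resulting densities differ by $O(\eps^\infty)$. Their supports are bounded, so the same holds in total variation. This gives the coupling.
\end{proof}

We now prove the theorem. Put $\delta=\eps^{1/(\alpha+1)}$. Fix a small $\eta$ with $1/\eta\in\mathbb N$, and let $\sigma_j=\delta^{j\eta}$. It suffices to find a generator with error $O(\eps)$ and norm at most $\eps^{-\kappa(d)-O(\eta)}$, where the constant in $O(\eta)$ does not depend on $\eta$.

\paragraph{Step 1: reduction to local corrections.}
Fix charts $\varphi:I^r\to\X$ such that the images of the interior of $J^r$ cover $\X$, and include all their coordinate permutations. Assign $1/\eta$ main ports to each chart. If $d<r$, also assign the tail ports specified in Step 3. Choose their sizes as in Lemma~\ref{lem:base}, with $\underline\rho=\frac12\min\rho$. Then choose a smooth density $\rho_0$ close to $\rho$ in $C^{\min(\alpha,1)/2}$, and let $H$ be given by that lemma.

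Let $\rho_\eps$ be smooth probability densities that converge to $\rho_0$ in $C^\infty$. We take $\rho_\eps=\rho_0$ if $d\ge r$. Write $\rho-\rho_\eps$ as the divergence of $\nabla\Delta^{-1}(\rho-\rho_\eps)$, and split this field by a partition of unity and into coordinates. This gives
\[
(\rho-\rho_\eps)\,\mathrm{vol}=\sum_\varphi\varphi_\#(\partial_1V^\varphi\,dx),
\]
with each $V=V^\varphi$ supported in a fixed compact subset of the interior of $J^r$. By Schauder estimates, $V$ is bounded in the Zygmund class of order $\alpha+1$, and $\|V\|_{C^1}$ is as small as we wish compared with the masses of the main ports.

Let $V_\sigma$ be the convolution of $V$ at scale $\sigma$ with a compactly supported smooth kernel of sufficiently high order. Then $\|V-V_\sigma\|_\infty\lesssim\sigma^{\alpha+1}$ and $\|D^k(V_{\sigma'}-V_\sigma)\|_\infty\lesssim\sigma^{\alpha+1-k}$ for $\sigma/2\le\sigma'\le\sigma$. It follows that $\|V_\sigma\|_\beta\preceq1+\sigma^{\alpha+1-\beta}$. Replacing $V$ by $V_\delta$ changes the integrals of 1-Lipschitz functions by $O(\eps)$.

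Finally, $V_\delta$ is the sum of $V_{\sigma_1}$ and the pieces $U=V_{\sigma_{j+1}}-V_{\sigma_j}$, $1\le j<1/\eta$. With $\sigma=\sigma_j$ and $\Lambda=\delta^{-\eta\beta}$,
\begin{equation}\label{eq:U}
\|U\|_\infty\lesssim\sigma^{\alpha+1},\qquad\|DU\|_\infty\lesssim\sigma^\alpha,\qquad\|U\|_\beta\lesssim\Lambda\sigma^{\alpha+1-\beta}.
\end{equation}
To \emph{insert} a function on a port means to apply Lemma~\ref{lem:local} there to that function divided by the mass of the port.

\paragraph{Step 2: the case $d\ge r$.}
Apply $\Theta_0$ to the $r$th latent coordinate and $\Phi$ to the others. This map has bounded derivatives and produces the law $\mu_*\otimes\Leb$ on $I^d$. Applying $H$ to the first $r$ coordinates generates $\rho_0$. On $B_i\times I^{d-r}$, this last map is $\varphi_i\circ\pi$.

If $d=r$ or $\beta\le\alpha+1$, insert each $V_\delta$ by Lemma~\ref{lem:local}(a). The norm is $\preceq1+\delta^{\alpha+1-\beta}$, as required.

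Otherwise, insert each $V_{\sigma_1}$ by (a). Insert each piece $U$ on its own port by (b), with $A\asymp\sigma^\alpha$ and $b=\sigma^{1-\alpha/(\beta-1)}$. Then $\Gamma\lesssim\Lambda$. Since $\sigma\ge\delta$, the norm is at most
\[
\eps^{-O(\eta)}\big(\delta^{1-\alpha/(\beta-1)}\big)^{-(\beta r/d-1)_+}=\eps^{-\kappa(d)-O(\eta)}.
\]

\paragraph{Step 3: a base generator for $d<r$.}
Put $w_j=\sigma_j^{\alpha c/(c+1)}$ for $1\le j<1/\eta$. Fix $\chi\in C_c^\infty((1,5))$ with $0\le\chi\le1$ and $\chi=1$ on $[2,4]$. Define $\Theta$ by $\Theta(-\infty)=0$ and
\[
\Theta'=\Theta_0'+\sum_j\chi\Big(\frac{1-\Phi}{w_j}\Big)\Big(\frac{\Phi'}{w_j}-\Theta_0'\Big).
\]
The summands have disjoint supports, so $\Theta'>0$. Every derivative of $\Theta$ is $\preceq1$, and its range is bounded.

Let $\omega_1$ be the density of $\Theta_\#\gamma_1$. We have $\Theta=\Theta_0$ up to a point that tends to $+\infty$. Beyond that point, $\Theta'(z)\gtrsim z^{-2}$ and $|\Theta^{(k)}(z)|\lesssim z^k$, so $|\omega_1^{(k)}(\Theta(z))|\lesssim z^{C_k}e^{-z^2/2}$. Hence $\omega_1\to\omega_*$ in $C^\infty$. Moreover, $\omega_1=w_j$ on the image of $\{2w_j\le1-\Phi\le4w_j\}$. This is an interval of length two that converges to a fixed interval in $(1,\infty)$. For each chart and each $j$, place one tail port over the interior of the limiting interval.

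The vector $u=(\Theta(Z_1),\Theta_0(Z_2),\dots,\Theta_0(Z_d))$ has density $\omega=\omega_1\otimes\omega_*^{\otimes(d-1)}$. Let $F$ be as in Lemma~\ref{lem:wind}. The image of $DF$ converges to the span of the first $d$ coordinate vectors. Choose a diffeomorphism $\Xi$ of $\mathcal C$, tending to the identity in $C^\infty$, that is affine near each port and there maps the first of these planes to the second. Put
\[
\tilde F=\Xi\circ F,\qquad\mu_\eps=\Xi_\#(\Leb\otimes\omega_1),\qquad\rho_\eps=H_\#\mu_\eps .
\]
Then $\rho_\eps\to\rho_0$ in $C^\infty$, and $\mu_\eps$ is uniform near each port. Also, $\tilde F(u)$ can be coupled with $\mu_\eps$ at distance $O(\eps)$, outside an event of probability $O(\eps^\infty)$.

Write points of a port as $(x,y)\in I^d\times I^c$. The preimage of a port under $\tilde F$ is a disjoint union of congruent parallelepipeds with sides of order $1/K$, which we call \emph{sheets}. Each sheet is mapped affinely onto a set $I^d\times\{y\}$. Our base generator is $H\circ\tilde F(u)$.

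Inserting each $V_\delta$ by Lemma~\ref{lem:local}(a), with $k=r$ and no extra variables, modifies $H$ by uniformly Lipschitz maps. By the coupling, the error is $O(\eps)$. By (F1), the norm is $\preceq K^\beta(1+\delta^{\alpha+1-\beta})$. This attains the exponent $\max(\kappa_1,\kappa_2)$.

It remains to attain $\max(\kappa_1,\kappa_3)$. For this, insert only the functions $V_{\sigma_1}$ by (a). Each piece $U$, of scale $\sigma=\sigma_j$, is treated in Steps 4 and 5 with one main port and one tail port of the same chart. Let $w\asymp w_j$ be the ratio of the tail mass to the main mass. Divide $J^c$ into cubes of side $D\asymp\eps\sigma^{-\alpha}$, with centers $y_l$. Then
\begin{equation}\label{eq:D}
\eps\ll D\ll1,\qquad D\sigma^\alpha\asymp Dw^{1+1/c}\asymp\eps .
\end{equation}

\paragraph{Step 4: gathering the tail into tubes.}
On the cube centered at $y_l$, the variable $v=(2|y-y_l|_\infty/D)^c$ is uniform on $[0,1]$ and independent of the direction of $y-y_l$. For $0\le\tau\le\tau_*=\log\frac1{2w}$, set
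\[
R_\tau(v)=\frac{e^\tau v}{1-v+e^\tau v},\qquad M_\tau(v)=(1+w)v-wR_\tau(v).
\]
Both are increasing bijections of $[0,1]$, and $1/2\le M_\tau'\le2$. Move $y$ along its ray from $y_l$, so that $v$ becomes $R_\tau^{-1}(v)$ in the tail port and $M_\tau^{-1}(v)$ in the main port. Since $M_\tau+wR_\tau=(1+w)v$, the sum of the two measures is unchanged. These maps fix the boundary of each small cube. Their Lipschitz constants are $O(1/w)$ in the tail port and $O(1)$ in the main port.

The new position has bounded $\tau$-derivatives of all orders, uniformly in $y$. To see this, it suffices to bound the derivatives of $\log(v_\tau/v)$, where $v_\tau\le2v$ is the new value of $v$. In the tail port, $v_\tau/v=(e^\tau(1-v)+v)^{-1}$, and the bound is immediate. In the main port, $\log M_\tau$ has bounded derivatives of all positive orders in $(\log v,\tau)$, and its derivative in $\log v$ is at least $1/4$. Implicit differentiation gives the bound.

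Apply these motions with $\tau=\tau_*\chi_0(x)$, where $\chi_0\in C_c^\infty((0,1)^d)$ takes values in $[0,1]$ and equals one near the fixed cube of Lemma~\ref{lem:local}(c) with $k=d$. Since $y$ is constant on each sheet, this modification has norm $\preceq K^\beta$. The image of $\mu_\eps$ in $\X$ is unchanged. The coupling error remains $O(\eps)$, because the Lipschitz constant $O(1/w)$ applies only to a mass $O(w)$. Over $\{\chi_0=1\}$, every tail sheet that started with $v\le1/2$ now lies within $O(Dw^{1/c})$ of $y_l$.

\paragraph{Step 5: sliding mass along the tubes.}
Call a tail sheet \emph{good} if it started with $v\le1/2$ and $u_2,\dots,u_d\in[1/4,3/4]$ on it. Good sheets carry uniform measures of a common mass of order $wK^{-d}$. Each $y_l$ has $\gtrsim K^dD^c$ good sheets. Indeed, apply Lemma~\ref{lem:wind} with the factors $\omega_*$ replaced by a smooth density supported in $J$. As $D\gg\eps$, the set $I^d\times\{v\le1/2\}$ receives mass $\gtrsim wD^c$. All of it comes from good sheets, and each supplies $O(wK^{-d})$.

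We use Lemma~\ref{lem:local}(c) with $k=d$ and $b=\max(\sigma,\sigma^{\alpha c/d})$. Its number of maps satisfies
\[
q\lesssim\sigma^{-\alpha c}\delta^{-\eta}\ll\sigma^{-\alpha c}\eps^{-\eta d}\asymp K^dD^c .
\]
So we can select disjoint groups of $q$ good sheets at $y_l$, of total mass $m_l\asymp wD^c$. Apply the lemma to $(D^c/m_l)U(\cdot,y_l)$. By (\ref{eq:U}), its hypotheses hold with $A\asymp\sigma^\alpha/w\asymp\sigma^{\alpha/(c+1)}$. In each group, replace the coordinate $x$ on the $i$th sheet by $g_i(x)$.

If the selected sheets lay exactly at $y_l$, this would add the signed measure $\sum_lD^c\,\partial_1U(x,y_l)\,dx\otimes\delta_{y_l}$. Their actual positions change the integral of a 1-Lipschitz function $f$ by $O(w\cdot Dw^{1/c})=O(\eps)$. Furthermore, for $y$ in the cube centered at $y_l$,
\begin{align*}
&\int\big[f(x,y)\partial_1U(x,y)-f(x,y_l)\partial_1U(x,y_l)\big]dx\\
&\quad=\int[f(x,y)-f(x,y_l)]\,\partial_1U(x,y)\,dx-\int\partial_1f(x,y_l)\,[U(x,y)-U(x,y_l)]\,dx,
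\end{align*}
which is $O(D\sigma^\alpha)=O(\eps)$ by (\ref{eq:U}) and (\ref{eq:D}). We have thus added $\partial_1U\,dx\,dy$, up to an error $O(\eps)$.

The norm of this modification is at most $\eps^{-O(\eta)}K^\beta\{1+A\sigma(b/\sigma)^\beta\}$. Since $\delta\le\sigma\le1$, this is at most
\[
\eps^{-\kappa_1-O(\eta)}\big(1+\delta^{1+\alpha/(c+1)+\alpha\beta c/d-\beta}\big)
=\eps^{-O(\eta)}\big(\eps^{-\kappa_1}+\eps^{-\kappa_3}\big).
\]
The number of pieces does not depend on $\eps$, so the total error is $O(\eps)$. Taking the better of the two constructions completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{The volume bound.}
Let $d<r$ and $G\in\mathcal G_d(L)$. Fix a cube of Gaussian mass at least $3/4$. By (F1), its image $S$ is covered by $C(L^{1/\beta}/t)^d$ balls of radius $t\le1$. The $t$-neighborhood of $S$ therefore has $P_X$-mass at most $CL^{d/\beta}t^c$. Choose $t$ to make this $1/4$. Testing against $(t-\mathrm{dist}(\cdot,S))_+$ gives $W_1(P_X,G_\#\gamma_d)\ge t/2$. Hence $\mathcal L_d(\eps)\gtrsim\eps^{-\kappa_1}$ for every bounded density.

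It remains to prove the lower bound with the exponent $\bar\kappa$, where $\bar\kappa=\min(\kappa_2,\kappa_3)$ for $d<r$ and $\bar\kappa=\kappa(d)$ for $d\ge r$. We may assume $\bar\kappa>0$.

\paragraph{A random density.}
Let $\Pi:\R^p\to\R^r$ be the orthogonal projection on a tangent space of $\X$. By Sard's theorem, there is an open ball $O\subset\Pi(\X)$ whose closure consists of regular values of $\Pi|_\X$. Bounded densities on $\X$ project to measures with bounded density on $O$.

Fix a closed cube $O_0\subset O$, and $\psi\in C_c^\infty((0,1)^r)$ with $\int\psi=0$ and $\int\psi^2=1$. For $\delta=2^{-j}$, let $\psi_{\delta,k}=\psi(\cdot/\delta-k)$, where $k$ indexes the $N\asymp\delta^{-r}$ dyadic cubes of side $\delta$ in $O_0$. With independent uniform signs $\xi_{\delta,k}$, form
\[
\sum_{\delta}a_\delta\sum_k\xi_{\delta,k}\psi_{\delta,k},\qquad a_\delta=a_0j^{-2}\delta^\alpha .
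\]
This function has integral zero and $C^\alpha$ norm $O(a_0)$. Lift the corresponding signed measure to $\X$ by one inverse branch of $\Pi$, and add it to $P_X$. For small $a_0$, the result $P_\xi$ has a positive density in the prescribed neighborhood of $\rho$. The density of $\Pi_\#P_\xi$ on $O$ is bounded by a deterministic constant $C_0$.

For a measure $\nu$ on $\R^r$, put $v(\nu)=(\delta^{-r}\int\psi_{\delta,k}\,d\nu)_k$. Equip $\R^N$ with the norm $\|v\|=N^{-1}\sum_k|v_k|$. Since the $\psi_{\delta,k}$ have disjoint supports,
\begin{equation}\label{eq:v}
\|v(\nu)-v(\nu')\|\lesssim W_1(\nu,\nu')/\delta .
\end{equation}
Set $\eps=j^{-3}\delta^{\alpha+1}$ and $L=\eps^{-\kappa'}$, where $0<\kappa'<\bar\kappa$. Call $g=\Pi\circ G$ \emph{admissible} if $G\in\mathcal G_d(L)$ and $g_\#\gamma_d$ is within $W_1$-distance $\eps$ of a probability measure with density at most $C_0$ on $O$. This notion does not depend on the signs. Write $v(g)$ for $v(g_\#\gamma_d)$.

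\begin{lem}\label{lem:cover}
The set of vectors $v(g)$, with $g$ admissible, is covered by $e^{o(N)}$ balls of radius $\eps/\delta$.
\end{lem}

We first deduce the theorem. Suppose that $W_1(P_\xi,G_\#\gamma_d)\le\eps$ for some $G\in\mathcal G_d(L)$. By (\ref{eq:v}), $v(\Pi_\#P_\xi)$ lies within $C\eps/\delta\le a_\delta/2$ of one of the centers. Given the signs at the other scales, $v(\Pi_\#P_\xi)$ equals $a_\delta(\xi_{\delta,k})_k$ plus a fixed vector. Its distance from any fixed point has mean at least $a_\delta$. By Hoeffding's inequality, that distance is at most $a_\delta/2$ with probability at most $e^{-N/8}$.

A union bound and the Borel--Cantelli lemma show that, almost surely, $\mathcal L_d(\eps)\ge\eps^{-\kappa'}$ for all large $j$. Monotonicity extends this to all small $\eps$, up to a constant. Intersecting over all $d$ and all rational $\kappa'$, and using the volume bound and Theorem~\ref{thm:upper}, we obtain (\ref{eq:sharp}).

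\paragraph{Polynomial pieces.}
Both cases of Lemma~\ref{lem:cover} use the following decomposition. Put $R=\lceil\log(1/\eps)\rceil$. The Gaussian mass outside $[-R,R]^d$ is $O(\eps^\infty)$, and all approximants below are set to zero there. For $\eps^2\le s\le1$, divide $[-R,R]^d$ into dyadic cubes of side comparable to $(s/L)^{1/\beta}$. Their number satisfies $n(s)\preceq(L/s)^{d/\beta}$. After rescaling a cube $Q$ to $[-1,1]^d$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
g=P+s\,e,\qquad\|e\|_\beta\lesssim1\ \text{ on }[-2,2]^d .
\end{equation}
Here $P$ has degree at most $m=\lceil\beta\rceil-1$, and its coefficients are rounded to $\eps^2\mathbb Z$. There are at most $\eps^{-C}$ possibilities for $P$.

\begin{proof}[Proof of Lemma~\ref{lem:cover} for $d<r$]
Put $s_*=(\eps\delta^c)^{1/(c+1)}$, so that $\eps\ll s_*\ll\delta$. Consider the inequality
\begin{equation}\label{eq:key}
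n(s)\,s^{c+1}\delta^d\ll\eps .
\end{equation}
It holds at $s=\eps$ because $\kappa'<\kappa_2$. At $s=s_*$ it reads $n(s_*)\ll\delta^{-r}$, and it holds because $\kappa'<\kappa_3$. Our bound on its left side is a power of $s$. Hence (\ref{eq:key}) holds uniformly for $\eps^{1+\eta_0}\lesssim s\le s_*$, for some small $\eta_0>0$.

\emph{Heavy pieces carry little mass.} Fix such an $s$. Let $Q$ range over the $n(s)$ latent cubes, and $B$ over the half-open dyadic cubes of side $\delta$ within distance $O(\delta)$ of $O_0$. Put $m_{Q,B}=\gamma_d(Q\cap g^{-1}(B))$. We claim that, for a large constant $C_1$ and every $0<t\le\delta$,
\begin{equation}\label{eq:heavy}
W:=\sum_{m_{Q,B}\ge C_1\delta^dt^c}m_{Q,B}\le\frac{2\eps}{t}.
\end{equation}
Let $y_B$ be the center of $B$. The set $\{(P(u),su):u\in[-1,1]^d,\ |P(u)-y_B|\le C\delta\}$ is semialgebraic of bounded complexity. It has dimension at most $d$ and diameter $O(\delta)$. By (\ref{eq:taylor}), $g(u)$ is a uniformly Lipschitz function of $(P(u),su)$. So (F4) covers $g(Q)\cap B$ by $C(\delta/t)^d$ balls of radius $t$, and the $t$-neighborhood of this set has volume $O(\delta^dt^c)$.

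Let $S$ be the union of the sets $g(Q)\cap B$ over the pairs in (\ref{eq:heavy}). There are at most $W/(C_1\delta^dt^c)$ such pairs. For large $C_1$, the measure in the definition of admissibility therefore gives the $t$-neighborhood of $S$ a mass at most $W/2$. On the other hand, $g_\#\gamma_d(S)\ge W$. Testing against $(t-\mathrm{dist}(\cdot,S))_+$ gives $tW/2\le\eps$, which is (\ref{eq:heavy}).

For the remaining pairs, the layer-cake formula and (\ref{eq:heavy}) give
\[
\sum_{m_{Q,B}<C_1\delta^dt^c}m_{Q,B}^2\lesssim\int_0^t\min\Big(1,\frac\eps\tau\Big)\delta^d\tau^{c-1}\,d\tau\preceq\eps\,\delta^dt^{c-1}.
\]
Take $t=s\eps^{-\eta}$ with $\eta$ small, so that $t\le\delta$. The Cauchy--Schwarz inequality and (\ref{eq:key}) yield
\begin{equation}\label{eq:sq}
s\sum_Q\Big(\sum_Bm_{Q,B}^2\Big)^{1/2}\preceq\frac{s\eps}{t}+s\big(n(s)\,\eps\,\delta^dt^{c-1}\big)^{1/2}\ll\eps .
\end{equation}

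\emph{Chaining.} Let $g_0,\dots,g_M$ be the piecewise polynomial approximants in (\ref{eq:taylor}), on successive dyadic partitions, for $s_i=2^{-i\beta}s_*$. Stop when $s_M\asymp\eps^{1+\eta_0}$, so that $M\preceq1$. By (\ref{eq:v}), $\|v(g)-v(g_M)\|\ll\eps/\delta$. Since $n(s_*)\ll N$, there are only $e^{o(N)}$ possibilities for $g_0$. It therefore suffices to cover $\mathcal K=\{v(g_M)-v(g_0):g\text{ admissible}\}$.

For a cube $Q$ of level $i\ge1$, define $h_Q\in\R^N$ by
\[
h_{Q,k}=\int_Q\big[\psi_{\delta,k}(g_i)-\psi_{\delta,k}(g_{i-1})\big]d\gamma_d .
\]
The integrand is $O(s_i/\delta)$, and it vanishes unless $g$ is within $O(\delta)$ of the support of $\psi_{\delta,k}$. Hence $|h_Q|_2\lesssim(s_i/\delta)(\sum_Bm_{Q,B}^2)^{1/2}$.

The vector $h_Q$ is determined by $Q$ and two rounded polynomials. So at most $\eps^{-C}$ such vectors occur as $g$, $i$ and $Q$ vary. For $\zeta\sim\gamma_N$, the maximum of $|\langle\zeta,h_Q\rangle|/|h_Q|_2$ over the nonzero ones has expectation $\preceq1$. Since $v(g_M)-v(g_0)=\delta^{-r}\sum_i\sum_Qh_Q$, inequality (\ref{eq:sq}) gives
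\[
\mathbb E\sup_{v\in\mathcal K}\langle\zeta,v\rangle\ll N\eps/\delta .
\]
By (F5), $\mathcal K$ is covered by $e^{o(N)}$ Euclidean balls of radius $\sqrt N\eps/(2\delta)$. Each lies in a $\|\cdot\|$-ball of radius $\eps/(2\delta)$. This proves the lemma for $d<r$.
\end{proof}

For $d\ge r$ we need the following dimension count, whose proof adapts an argument of \citet{bernstein}. Its point is that the exponent is $r$ for every $d$, and that the constant does not depend on the coefficients of $P$.

\begin{lem}\label{lem:dim}
Let $P:\R^d\to\R^r$ be a polynomial of degree at most $m$, and let $D\ge1$ be an integer. The functions
\[
\theta\mapsto\int_{[-1,1]^d}q(u,\theta)\,e^{i\theta\cdot P(u)}\,du\qquad(\theta\in\R^r),
\]
where $q$ is a polynomial of degree at most $D$, form a space of dimension at most $C(d,r,m)D^r$.
\end{lem}

\begin{proof}
Let $E^0_D$ be the space of integrands, so that $\dim E_D^0\le(D+1)^{d+r}$. Let $E_D^j$ be its image under integration in $u_1,\dots,u_j$. Put $l=m+2$ and $T_jf=\partial_{u_j}((1-u_j^2)f)$.

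The operator $T_j$ maps $E_D^{j-1}$ into $E_{D+l}^{j-1}$, and its image is annihilated by integration in $u_j$. It is injective, because $(1-u_j^2)f$ vanishes at $u_j=\pm1$. Therefore
\[
\dim E^j_{D+l}\le\dim E^{j-1}_{D+l}-\dim E^{j-1}_D .
\]
Summing over the degrees $D,D+l,\dots,D+(D-1)l$ gives $D\dim E^j_D\le\dim E^{j-1}_{(l+1)D}$. By induction, $\dim E^j_D\le CD^{d+r-j}$. Take $j=d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover} for $d\ge r$]
Here $\bar\kappa>0$ means that $\beta>\alpha+1$ and $d<\beta r$. Put $\lambda=(\delta/\eps)^{1/(\beta-1)}\eps^{-\eta}$ and $s=\lambda\delta$. Then $s\le1$ for small $\eta$.

On each cube, mollify $e$ in (\ref{eq:taylor}) at scale $1/\lambda$ with a kernel of high order. The result $\tilde e$ satisfies $|e-\tilde e|\lesssim\lambda^{-\beta}$ and $|D^k\tilde e|\lesssim\lambda^{k-1}$ for $k\ge1$. The map $\tilde g=P+s\tilde e$ differs from $g$ by $O(\delta\lambda^{1-\beta})\ll\eps$. Hence $\|v(g)-v(\tilde g)\|\ll\eps/\delta$.

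Since $\hat\psi$ decays rapidly, $v(\tilde g)$ is, up to $O(\eps^\infty)$, a fixed linear function of the Fourier transform of $\tilde g_\#\gamma_d$ on the box $|\theta|_\infty\le\eps^{-\eta}/\delta$. This linear function has norm at most $\eps^{-C}$. A cube $Q$ contributes
\[
\int_{[-1,1]^d}e^{is\theta\cdot\tilde e(u)}\,\omega_Q(u)\,e^{i\theta\cdot P(u)}\,du
\]
to the transform, where $\omega_Q$ is the rescaled Gaussian density.

In the variables $(u,\delta\eps^\eta\theta)\in[-1,1]^{d+r}$, the $k$th derivatives of $e^{is\theta\cdot\tilde e}\omega_Q$ are $O((\lambda\eps^{-\eta})^k)$ for every $k$. By Jackson's theorem, this factor is within $O(\eps^\infty)$ of a polynomial of degree $D=\lceil\lambda\eps^{-2\eta}\rceil$. Now fix the polynomials $P$ on all cubes. By Lemma~\ref{lem:dim}, $v(\tilde g)$ lies within $O(\eps^\infty)$ of a fixed subspace of dimension $O(n(s)D^r)$. Also $\|v(\tilde g)\|\lesssim1$.

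Cover a bounded ball of each such subspace at radius $\eps^2$. There are at most $\eps^{-Cn(s)}$ subspaces, so the logarithm of the total number of balls is
\[
\preceq n(s)D^r\preceq\delta^{-r}\eps^{-2r\eta}\big(L\,s^{\beta r/d-1}\big)^{d/\beta}.
\]
Finally, $s\preceq\delta^{1-\alpha/(\beta-1)}\eps^{-\eta}$, so $s^{\beta r/d-1}\le\eps^{\bar\kappa-O(\eta)}$. Since $\kappa'<\bar\kappa$, the last display is $\ll N$ for small $\eta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Corollary \ref{cor}}

Fix $G$ and $d$. After optimizing over $f$ and $Q$, the unpenalized score equals the $W_1$ distance between the empirical laws of $X_i$ and of $G(A_dZ_i)$. The triangle inequality shows that it is at least this distance. For the converse, the $X_i$ are almost surely distinct, so a continuous encoder can send each $X_i$ to the latent point matched with it by an optimal assignment.

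By (F1), every $G\in\mathcal G_{\bar d}(L_n)$ has Lipschitz constant $O(n^{a/\beta})$. The empirical laws of $X_i$ and $Z_i$ have expected $W_1$ errors at most $n^{-1/r+o(1)}$ and $n^{-1/\bar d+o(1)}$, respectively \citep{wb,fg}. Since $a/\beta+b<1/\bar d$, the rank score at $d$ equals
\[
E_d+\lambda_nd+o_P(\lambda_n),\qquad E_d=\inf_{G\in\mathcal G_d(L_n)}W_1(P_X,G_\#\gamma_d).
\]
By (\ref{eq:sharp}), $E_d=n^{-a/\kappa(d)+o(1)}$ if $\kappa(d)>0$, and $E_d$ decays faster than every power of $n$ if $\kappa(d)=0$.

For $d\ge d_*$ we have $E_d=o(\lambda_n)$, so the score increases from $d$ to $d+1$ with probability tending to one. For $d<d_*$ we have $\kappa(d)>a/b$ and $\kappa(d+1)<\kappa(d)$. Then $\lambda_n+E_{d+1}=o(E_d)$, so the score decreases from $d$ to $d+1$ with probability tending to one. The minimizer is therefore $\min(d_*,\bar d)$. \qed

\end{document}
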